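# The BFGS algorithm for the planar Weber location problem: convergence to optimality and trapping at the vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar Weber problem asks for the point that minimizes a weighted sum of Euclidean distances to given non-collinear points of $\mathbb R^2$, the vertices. The objective is not differentiable at the vertices, and this is the usual reason for preferring Weiszfeld-type algorithms to general-purpose solvers.

This work studies whether a non-optimal vertex can capture the unmodified BFGS algorithm with Armijo–Wolfe steps, when no iterate lands exactly on a vertex. The answer depends on the curvature constant $c_2$ of the line search.

If $c_2<1/\sqrt2$, the iterates converge to the solution for every planar instance, starting point, initial matrix and choice of admissible steps. If $c_2$ is close enough to $1$, depending on the vertex and the Armijo constant, then any given non-optimal vertex is the limit of the iterates for an open set of initial data and suitably chosen strong Wolfe steps. Both results allow an additional smooth convex term, such as the quadratic penalty of a closed convex feasible set.

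## 1. Introduction

Consider distinct, non-collinear points $a^1,\dots,a^m\in\mathbb R^2$, the vertices, with positive weights $w_1,\dots,w_m$. We study the minimization over $\mathbb R^2$ of
$$
f(x)=\sum_{j=1}^m w_j\|x-a^j\|+P(x), \tag{1}
$$
where $P$ is nonnegative and convex, and $\nabla P$ is Lipschitz with constant $L\ge0$. The choice $P=0$ gives the Weber problem. A positive multiple of $\operatorname{dist}(\cdot,\Omega)^2$ gives the quadratic penalty formulation of the Weber problem constrained to a closed convex set $\Omega$. The function $f$ is strictly convex and coercive, so it has a unique minimizer $x^*$. It is differentiable except at the vertices.

The classical algorithm is due to Weiszfeld [13]. Kuhn [7] pointed out that it can stop at a non-optimal vertex, and Vardi and Zhang [12] modified it to remove this defect. Beck and Sabach [1] survey these methods, and Cohen et al. [3] gave a nearly linear time algorithm.

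Torres [11] proposed a Weiszfeld-like algorithm for the constrained problem. His motivation was that standard solvers may fail because of the vertices, and in 35 of his 1000 planar experiments a general-purpose solver returned a value worse by more than $0.01$. This raises the question of whether a vertex can really capture a solver designed for smooth functions.

The standard solver of this kind is the BFGS algorithm [9]. Powell [10] proved its convergence for twice continuously differentiable convex functions with bounded level sets, for all line search constants $0<c_1<c_2<1$. Lewis and Overton [8] documented its success on nonsmooth functions and asked for an explanation.

Guo and Lewis [6] extended Powell's theorem to certain functions, including the Euclidean norm, that are nonsmooth only at the minimizer. Their argument does not exclude accumulation at a non-optimal nonsmooth point. Xie and Wächter [15] excluded convergence to such a point for an unbounded function with two affine pieces. Gebken [5] did so for a class of piecewise smooth functions, under assumptions on the matrices generated.

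On the other hand, Xie [14] recently constructed planar convex examples in which BFGS converges to a nonstationary corner for all $c_1\le1/3$ and all $c_2\in(c_1,1)$. Convexity and low dimension are therefore not enough, and the question for (1) depends on the geometry of the Euclidean cone.

In this paper two results are proved. Both concern runs in which no iterate is exactly a vertex, which the line search can always arrange.

* If $c_2<1/\sqrt2$, every run of BFGS on (1) converges to $x^*$ (Theorem 11). Nothing is assumed about the weights, the starting point or the matrices, and $x^*$ may be a vertex. The range includes the constants $c_1=10^{-4}$, $c_2=1/2$ that are customary in nonsmooth BFGS (see [5]).
* For every $c_1$ and every non-optimal vertex, if $c_2$ is close enough to $1$, there is an open set of initial data from which some choice of strong Wolfe steps converges to that vertex (Theorem 12).

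As far as we know, both results are new. Controlling a trace of the BFGS matrix is an idea of Powell [10] and of Byrd and Nocedal [2], and self-similar BFGS orbits appear in [4, 8, 14]. The new ingredients are a comparison of the BFGS curvature with twice the denominator of Weiszfeld's iteration, and two monotone quantities for the rescaled iteration at a vertex.

Section 2 recalls the algorithm, and Section 3 reduces it in the plane to a recursion for one direction and one number. Section 4 contains the technical results. Convergence to optimality is proved in Section 5, and the trapped runs are constructed in Section 6. Section 7 gives the conclusions.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and on the run, but not on the iteration.

## 2. The BFGS algorithm

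**Algorithm 1.** Fix $0<c_1<c_2<1$, a point $x_0$ that is not a vertex, and a symmetric positive definite matrix $B_0$. Write $g_k=\nabla f(x_k)$. For $k=0,1,\dots$ do the following.

**Step 1:** Stop if $g_k=0$. Otherwise choose $t_k>0$ so that, with $s_k=-t_kB_k^{-1}g_k$, the point $x_{k+1}=x_k+s_k$ is not a vertex and
$$
f(x_{k+1})\le f(x_k)+c_1\langle g_k,s_k\rangle,\qquad \langle g_{k+1},s_k\rangle\ge c_2\langle g_k,s_k\rangle. \tag{2}
$$

**Step 2:** With $y_k=g_{k+1}-g_k$, set
$$
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}. \tag{3}
$$

The inequalities (2) are the Armijo and Wolfe conditions. A step is a *strong Wolfe step* if also $|\langle g_{k+1},s_k\rangle|\le c_2|\langle g_k,s_k\rangle|$.

Step 1 is always possible. Let $\bar t$ be the first step length at which the right derivative along the search direction is at least $c_2$ times its initial value. The Armijo condition is strict at $\bar t$, so all slightly larger step lengths are admissible. The Wolfe condition keeps $B_k$ positive definite [9].

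We will use the numbers
$$
\delta_k=-\langle g_k,s_k\rangle,\qquad \sigma_k=\langle y_k,s_k\rangle,\qquad \kappa_k=\frac{\sigma_k}{\delta_k}\ge1-c_2,\qquad \omega_k=\frac{\|y_k\|^2}{\sigma_k}.
$$
We also put
$$
r_k^j=\|x_k-a^j\|,\qquad u_k^j=\frac{x_k-a^j}{r_k^j},\qquad \Gamma_k=L+\sum_{j=1}^m\frac{w_j}{r_k^j}.
$$
For $L=0$, $\Gamma_k$ is the denominator of Weiszfeld's iteration at $x_k$.

**Lemma 2.** *For every $k$ we have $\omega_k\le2\min\{\Gamma_k,\Gamma_{k+1}\}$ and*
$$
\delta_k\ge f(x_k)-f(x_{k+1})+\frac12\sum_{j=1}^m w_jr_{k+1}^j\|u_{k+1}^j-u_k^j\|^2 .
$$

*Proof.* The $j$-th distance contributes $\frac12w_j(r_k^j+r_{k+1}^j)\|u_{k+1}^j-u_k^j\|^2$ to $\sigma_k$. The contribution $y^P$ of $P$ to $y_k$ satisfies the standard inequality $\|y^P\|^2\le L\langle y^P,s_k\rangle$. By the Cauchy–Schwarz inequality,
$$
\|y_k\|^2\le\Big(L+\sum_j\frac{2w_j}{r_k^j+r_{k+1}^j}\Big)\sigma_k,
$$
which gives the first claim.

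For the second, the $j$-th distance contributes exactly $\frac12w_jr_{k+1}^j\|u_{k+1}^j-u_k^j\|^2$ to $f(x_{k+1})-f(x_k)+\delta_k$, and the contribution of $P$ is nonnegative. ∎

## 3. The algorithm in the plane

Let $N_k$ be the sum of the first two terms in (3). It is positive semidefinite and its kernel is spanned by $s_k$. It is therefore determined by
$$
q_k=-s_k/\|s_k\|\qquad\text{and}\qquad W_k=\operatorname{tr}N_k>0 .
$$
The slopes at the two ends of the step are
$$
A_k=\langle g_k,q_k\rangle>0,\qquad A_k'=\langle g_{k+1},q_k\rangle=(1-\kappa_k)A_k .
$$
Let $e_k$ be a unit vector orthogonal to $y_k$, and define
$$
D_k=\langle g_k,e_k\rangle=\langle g_{k+1},e_k\rangle,\qquad X_k=W_k/\omega_k,\qquad g_k^*=g_k+y_k/\kappa_k .
$$
When $D_k\ne0$, put $\rho_k=A_k'/D_k$ and $z_k=\rho_k\langle q_k,e_k\rangle$.

**Lemma 3.** *We have*
$$
N_k+\frac{y_ky_k^T}{\sigma_k}=N_{k+1}+\frac{t_{k+1}}{\delta_{k+1}}\,g_{k+1}g_{k+1}^T, \tag{4}
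$$
*so that $W_{k+1}\le W_k+\omega_k$. Moreover,*
$$
W_{k+1}A_{k+1}q_{k+1}=W_kA_k'q_k+\omega_kD_ke_k,\qquad W_{k+1}A_{k+1}^2=W_kA_k'^2+\omega_kD_k^2, \tag{5}
$$
$$
|D_k|\,\|y_k\|=\kappa_kA_k\|g_k^*\|. \tag{6}
$$
*If $D_k\neq0$, then*
$$
W_{k+1}=\frac{X_k\rho_k^2\,W_k+(\omega_k+2z_kW_k)}{X_k\rho_k^2+1}. \tag{7}
$$

*Proof.* Both sides of (4) equal $B_{k+1}$, because $B_{k+1}s_{k+1}=-t_{k+1}g_{k+1}$.

The linear map $M\mapsto(\operatorname{tr}M)I-M$ sends $N_k$ to $W_kq_kq_k^T$ and $y_ky_k^T/\sigma_k$ to $\omega_ke_ke_k^T$. It sends $g_{k+1}g_{k+1}^T$ to a matrix that annihilates $g_{k+1}$. Applying this map to (4) and multiplying by $g_{k+1}$ gives the first identity in (5). Its inner product with $g_{k+1}$ is the second.

Dividing the squared norm of the first identity by the second gives (7). Finally, $g_k^*\perp q_k$, so $|D_k|\|y_k\|=|\det(g_k^*,y_k)|=\|g_k^*\|\,|\langle y_k,q_k\rangle|$, which is (6). ∎

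## 4. Some definitions and technical results

In this section the constants $0<c_1<c_2<1$ are arbitrary. We consider a *failing run*, that is, an infinite run with
$$
f_\infty:=\lim_k f(x_k)>f(x^*).
$$
The numbers $h_k=f(x_k)-f_\infty$ are positive and decrease to zero.

**Lemma 4.** *A failing run has the following properties.*

(a) *$\|g_k\|\ge c$, $\;c\|s_k\|^2\le\delta_k\le h_k/c_1$, and $\Gamma_kh_k\le C$. In particular $s_k\to0$.*

(b) *There is $\varepsilon_0>0$ such that $\|y_k\|\le\varepsilon_0$ implies*
$$
\|g_k^*\|\ge c,\qquad |z_k|\le|\rho_k|\le C\|y_k\|\le\tfrac14,\qquad X_k\rho_k^2\le CW_k\sigma_k .
$$

(c) *$W_kh_k\le C$ and $W_{k+1}h_k\le C$.*

(d) *$\Gamma_k\sigma_k\to0$ along every subsequence on which $y_k\to0$.*

*Proof.* (a) The iterates are bounded and $f_\infty-f(x^*)\le\langle g_k,x_k-x^*\rangle$, so $\|g_k\|\ge c$. The Armijo condition gives $c_1\delta_k\le h_k-h_{k+1}$.

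Since the vertices are not collinear, some $a^j$ is at distance at least $c$ from the line through $x_k$ and $x_{k+1}$. The area of the triangle $a^jx_kx_{k+1}$ shows that $\|u_{k+1}^j-u_k^j\|\ge c\|s_k\|$. Lemma 2 then gives $\delta_k\ge c\|s_k\|^2$.

If $f(a^j)=f_\infty$, then $h_k\le Cr_k^j$. The other vertices are not cluster points. Hence $\Gamma_kh_k\le C$.

(b) Use $\|g_k^*-g_k\|\le\|y_k\|/(1-c_2)$ and the identity $|\rho_k|=|1-1/\kappa_k|\,\|y_k\|/\|g_k^*\|$, which follows from (6).

(c) By Lemma 2 and (a), $\omega_kh_k\le C$. If $\|y_k\|\le\varepsilon_0$, then (7) and (b) give $W_{k+1}\le\max\{W_k,2\omega_k\}$.

If $\|y_k\|>\varepsilon_0$ and $k$ is large, then $\|u_{k+1}^j-u_k^j\|\ge c$ for some $j$. Thus $\delta_k\ge cr_{k+1}^j\ge c/\Gamma_{k+1}\ge ch_{k+1}$. It follows that $h_k\ge(1+c)h_{k+1}$ and
$$
W_{k+1}h_{k+1}\le(W_kh_k+C)/(1+c).
$$
Together, the two cases bound $W_kh_k$. The second bound follows from $W_{k+1}\le W_k+\omega_k$.

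(d) Suppose $y_k\to0$ and $\Gamma_k\sigma_k\ge c$ along a subsequence. Since $\sigma_k\le\|y_k\|\|s_k\|$, we may assume that $\|s_k\|/r_k^j\to\infty$ for a fixed $j$. Then $x_k\to a^j$ and eventually $r_{k+1}^j\ge r_k^j$.

The $j$-th contribution to $\sigma_k$ is then at most $2\delta_k$, and the others are $O(\|s_k\|^2)$. By (a) and convexity,
$$
\sigma_k\le Ch_k\le Cr_k^j\langle g_k,u_k^j\rangle .
$$
Now $u_{k+1}^j+q_k\to0$, $\;u_{k+1}^j-u_k^j\to0$, and $A_k\le\|y_k\|/\kappa_k\to0$. Therefore $\langle g_k,u_k^j\rangle\to0$. As $\Gamma_kr_k^j$ is bounded, $\Gamma_k\sigma_k\to0$, a contradiction. ∎

We now magnify the run at a vertex $a$ that is a cluster point, so that $f(a)=f_\infty$. Dividing $f$ and all the $B_k$ by the weight of $a$, we may assume that this weight is $1$.

Let $v$ be the gradient at $a$ of $f(x)-\|x-a\|$. Since $a\ne x^*$, we have $\nu:=\|v\|^2-1>0$. Put
$$
f_0(x)=\|x\|+\langle v,x\rangle,\qquad r_k=\|x_k-a\|,\qquad u_k=(x_k-a)/r_k .
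$$
Near $a$,
$$
g_k=u_k+v+O(r_k),\qquad h_k=r_kf_0(u_k)+O(r_k^2). \tag{8}
$$

A *limit step* is given by a subsequence along which $x_k\to a$ and
$$
u_k\to u,\quad u_{k+1}\to u_+,\quad q_k\to q,\quad \frac{r_{k+1}}{r_k+r_{k+1}}\to\beta,\quad W_kr_k\to\Theta\in[0,\infty].
$$
Along a further subsequence, the indices $k+1$ also define a limit step, which we call a *successor*. Its quantities carry the subscript $+$. Taking successors repeatedly gives an infinite *chain* of limit steps.

Since $x_{k+1}=x_k-\|s_k\|q_k$, there is an orthonormal frame $(q,q^\perp)$ in which
$$
u=(\cos\psi,\sin\psi),\qquad u_+=(\cos\psi',\sin\psi'),\qquad 0\le\psi\le\psi'\le\pi .
$$
With $S=\sin\psi$ and $S'=\sin\psi'$ we have
$$
(1-\beta)S=\beta S'. \tag{9}
$$
Write $v=(v_1,v_2)=\|v\|(\cos\alpha,\sin\alpha)$ with $\alpha\in(-\pi,\pi]$. If $S=S'=0$, we choose the sign of $q^\perp$ so that $v_2\ge0$.

The remaining notation for a limit step is
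$$
\eta=\frac{\psi'-\psi}{2},\qquad \xi=\frac{\psi'+\psi}2,\qquad e=(\cos\xi,\sin\xi),
$$
$$
g=u+v,\qquad y=u_+-u,\qquad \chi=\tfrac12\|y\|^2=2\sin^2\eta,
$$
$$
F=f_0(u),\qquad A=\cos\psi+v_1,\qquad A'=\cos\psi'+v_1,\qquad D=\langle g,e\rangle .
$$
Thus $2\eta$ is the angle through which the step turns around the vertex. We have $F,F_+,A\ge0$ and $\sin\xi\ge\sin\eta$. The Wolfe condition becomes
$$
(1-c_2)A\le A-A'=\|y\|\sin\xi . \tag{10}
$$

A limit step is *proper* if $\eta>0$. By (10), this holds whenever $A>0$. For a proper step put
$$
\theta=\frac{-A'}{A-A'},\qquad R_0=\theta S+(1-\theta)S',\qquad R=v_2+R_0 .
$$
The inequality $\theta>0$ means that the step overshoots the minimum along its line.

**Lemma 5.** *A proper step has the following properties.*

(a) *We have*
$$
(1-\beta)F-\beta F_+\ge c_1\beta\chi,\qquad -\frac{c_2}{1-c_2}\le\theta\le1-\beta . \tag{11}
$$

(b) *$Rq^\perp=g+(1-\theta)y$, so $|R|\ge\|v\|-1-C\|y\|$. Moreover,*
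$$
D=R\sin\xi,\qquad A'=-\theta\|y\|\sin\xi, \tag{12}
$$
$$
(v_2-R_0)R>\theta(1-\theta)\|y\|^2,\qquad v_2R>\theta F+(1-\theta)F_+ . \tag{13}
$$

(c) *$\beta<1$, and $S'=0$ only if $\psi=0$ and $\psi'=\pi$. If $A>0$, then $F>0$. If $F>0$, then $\Theta F\le C$. In all cases $\Theta_+\le C/\chi$.*

(d) *$S^2\le CF$.*

*Proof.* (a) Let $d=(1-\beta)F-\beta F_+$. After division by $r_k+r_{k+1}$, the numbers $h_k-h_{k+1}$, $\delta_k$ and $\sigma_k$ tend to $d$, $d+\beta\chi$ and $\chi$, respectively. Hence $d\ge0$ and $d\ge c_1(d+\beta\chi)$. Also $1-\theta=\lim1/\kappa_k=\beta+d/\chi$, which lies between $\beta$ and $1/(1-c_2)$.

(b) By the definition of $\theta$, we have $\theta u+(1-\theta)u_+=(-v_1,R_0)$. This gives the first identity, and (12) follows because $y\perp e$.

The vector $(-v_1,R_0)$ has squared norm $1-\theta(1-\theta)\|y\|^2$, and its inner product with $v$ is $\theta F+(1-\theta)F_+-1$. Both inequalities in (13) now follow from $v_2^2>1-v_1^2$.

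(c) The value $\beta=1$ contradicts (11), and the claim on $S'$ follows from (9). If $F=0$, then (11) gives $\beta=0$, so $\psi=0$ and $A=F=0$. The bounds on $\Theta$ and $\Theta_+$ follow from Lemma 4(c), from (8), and from $h_k\ge c_1\delta_k\ge\frac12c_1r_{k+1}\|u_{k+1}-u_k\|^2$.

(d) Relations (9) and (11) give $F\ge c_1\chi S$, and (10) gives $A\le C\|y\|(S+\|y\|)$. Since $\langle g,u\rangle=F$ and $\langle g,q\rangle=A$, we also have
$$
(\|v\|-1)S\le\|g\|S\le F+A .
$$
Fix a small $\varepsilon>0$. If $\|y\|^2\ge\varepsilon S$, the first bound gives $F\ge cS^2$. Otherwise $A\le\frac12(\|v\|-1)S$, and the last bound gives $F\ge cS\ge cS^2$. ∎

The unit vectors at which $f_0<0$ form an open arc $\mathcal N$ with midpoint $-v/\|v\|$ and half-length $\varphi_1=\arccos(1/\|v\|)$. They are the descent directions at the vertex. Neither $u$ nor $u_+$ belongs to $\mathcal N$.

A proper step is *blocked* if the arc of polar angles $[\psi,\pi]$ meets $\mathcal N$. It is *crossing* if the arc $[\psi,\psi']$ meets, and hence contains, $\mathcal N$.

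**Lemma 6.** *Consider a proper step.*

(a) *If it is not blocked, then $|v_1|\le1$ and $v_2\ge\sqrt\nu$. If it is blocked, then $S'>0$.*

(b) *If it is not crossing, then $D\ge\sqrt\nu\sin\eta$, and so $R>0$. If it is blocked but not crossing, then $A'>0$.*

(c) *If it is crossing, then $v_2<0$, $D<0$ and $A'<0$.*

*Proof.* (a) On the arc $[0,\psi]$ we have $f_0\ge\langle g,\cdot\rangle\ge0$, because $A,F\ge0$. If the step is not blocked, then $f_0\ge0$ on the whole closed upper half circle. This forces $|v_1|\le1$ and $v_2>0$, so $v_2\ge\sqrt\nu$.

If $S'=0$, then $u=q=-u_+$. Thus $|v_1|\le1$, and $v_2\ge0$ by convention, so the step is not blocked.

(b), (c) We have $D=\cos\eta-\|v\|\cos\vartheta$, where $\vartheta$ is the angle between $e$ and $-v$. If the step is not crossing, then $\vartheta\ge\eta+\varphi_1$, which gives $D\ge\sqrt\nu\sin\eta$. If it is crossing, then $\vartheta\le\eta-\varphi_1$, which gives $D\le-\sqrt\nu\sin\eta$. In that case $-v$ lies in the open upper half plane.

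For a blocked step, take $\hat u\in\mathcal N$ in the arc $[\psi,\pi]$. Then $\langle g_+,\hat u\rangle<0\le\langle g_+,u_+\rangle$. The vector $\hat u$ is a nonnegative combination of $u_+$ and $q$ if the step is crossing, and of $u_+$ and $-q$ otherwise. This determines the sign of $A'=\langle g_+,q\rangle$. ∎

When $\Theta<\infty$, we define
$$
b=\lim N_k(x_k-a)=\Theta Sq^\perp,\qquad \zeta=\langle b,v\rangle=\Theta Sv_2,\qquad X=\frac{\Theta}{2(1-\beta)} .
$$
By (9), $2XS'=\Theta(S+S')$ and $2\beta XS'=\Theta S$.

**Lemma 7.** *A successor of a proper step has $A_+>0$, so it is proper. If $\Theta=\infty$, then $q_+=-q$. If $\Theta<\infty$, then $X'=\lim W_{k+1}/\omega_k$ belongs to $(0,X+1]$, and*
$$
X'A_+q_+=XA'q+De,\qquad X'A_+^2=XA'^2+D^2,\qquad \Theta_+=2\beta X', \tag{14}
$$
$$
b_+=b+\beta y-\gamma g_+\ \text{ for some }\gamma\ge0,\qquad \zeta_+\le\zeta+\beta(F_+-F). \tag{15}
$$
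*If $\Theta<\infty$ and the step is not crossing, then $q_+$ has a polar angle $\iota\in(0,\pi)$, with $\iota\le\xi$ when $A'\ge0$ and $\iota\ge\xi$ when $A'\le0$. In that case*
$$
X'A_+\sin(\psi'-\iota)=XA'S'+D\sin\eta=(R-2\theta XS')\sin\eta\sin\xi . \tag{16}
$$

*Proof.* Along the subsequence, $\omega_k(r_k+r_{k+1})\to2$ and $D_ke_k\to De$. By Lemma 6, $D\ne0$.

If $\Theta=\infty$, then $A=0$ by Lemma 5(c), so $A'<0$. Now (5) gives $q_+=-q$ and $A_+=-A'>0$.

If $\Theta<\infty$, then (14) is the limit of (5), and it implies $A_+>0$. Applying (4) to $x_{k+1}-a$ gives the first part of (15), since $N_ks_k=0$ and $\langle g_{k+1},x_{k+1}-a\rangle>0$. The second part follows from $\langle g_+,v\rangle=F_++\nu>0$. The claims on $\iota$ follow from (14), (12) and $D>0$. ∎

Consider a step that is not crossing and has $\Theta<\infty$. We say that it *keeps its orientation* if $2\theta XS'<R$. By (16), this means that $\iota<\psi'$. The frame of the successor is then the present frame rotated by $\iota$, and in it the second coordinate of $v$ is $\|v\|\sin(\alpha-\iota)$.

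Let $\varphi\in[0,\pi)$ be the angle between $u$ and $v$. Define the nondecreasing function $\beta_0$ by
$$
\frac{\beta_0(\varphi)}{1-\beta_0(\varphi)}=\sin\big(\min\{\varphi,\pi/2\}\big).
$$
A limit step is *falling* if
$$
A>0,\qquad S>0,\qquad \sin(\psi-\alpha)\ge0,\qquad \zeta\le\beta_0(\varphi)F. \tag{17}
$$
The third condition says that the step starts by turning $u$ away from $v$. A falling step has $F>0$, $\Theta<\infty$ and $0<\beta<1$.

**Lemma 8.**

(a) *Every chain that starts at a blocked step contains a crossing step.*

(b) *A successor of a crossing step is falling.*

(c) *A falling step satisfies $\zeta\le\beta F$, and its successors are falling. If it is not crossing, it keeps its orientation and $\varphi_+=\varphi+2\eta$.*

*Proof.* (a) Suppose the step is blocked but not crossing, and take $\hat u\in\mathcal N$ in the arc $(\psi',\pi]$. Then $A>A'>0$, so $\Theta<\infty$ and the step keeps its orientation. The successor is therefore blocked by the same vector $\hat u$. By Lemma 5(b),
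$$
0\le\langle Rq^\perp,\hat u\rangle\le f_0(\hat u)+\|y\|/(1-c_2).
$$
Each such step thus turns $u$ toward $\hat u$ by an angle of at least $(1-c_2)|f_0(\hat u)|$. This can happen only finitely many times before a crossing step.

(b) By Lemmas 6(c) and 7, the polar angle of $-q_+$ lies in $[0,\xi]$, and $\xi<\psi'<\pi$. The successor therefore turns $u_+$ back toward $-v$, and it satisfies the first three conditions in (17).

If $\Theta=\infty$, the frame of the successor is $(-q,q^\perp)$, so $\zeta_+\le0$. If $\Theta<\infty$, then $\zeta\le0$, and (15) gives $\zeta_+\le\beta(F_+-F)$. It remains to show that $\beta\le\beta_0(\varphi_+)$ when $F_+>F$.

By (11), $\beta/(1-\beta)\le F/F_+<1$. This suffices if $\varphi_+\ge\pi/2$. If $\varphi_+<\pi/2$, then $F_+\ge1$. Also, since $2\eta\le\pi$, the angle between $u$ and $-v$ is at most $\varphi_+$. Hence $F/F_+\le1-\cos\varphi_+\le\sin\varphi_+$.

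(c) If $\zeta>0$, then $\alpha\in(0,\pi)$ and $\psi=\alpha+\varphi$. Thus
$$
\frac\beta{1-\beta}=\frac S{S'}\ge\sin\big(\min\{\psi,\pi/2\}\big),
$$
which gives $\beta\ge\beta_0(\varphi)$. Hence $\zeta\le\beta F$, and this is trivial if $\zeta\le0$.

By (b), we may now assume that the step is not crossing. If $\theta\le0$, it keeps its orientation. If $\theta>0$, then $A'<0$, so the step is not blocked and $v_2>0$. By (13),
$$
2\theta XS'=\frac{\theta\zeta}{\beta v_2}\le\frac{\theta F}{v_2}<R,
$$
so it again keeps its orientation.

The vector $u$ turns away from $v$ without reaching $-v$. Therefore $\varphi_+=\varphi+2\eta$, $F_+\le F$, and the successor satisfies the first three conditions in (17). Finally, (15) gives $\zeta_+\le0$ if $\zeta\le0$. If $\zeta>0$, it gives $\zeta_+\le\beta_0(\varphi)F_+\le\beta_0(\varphi_+)F_+$. ∎

**Lemma 9.** *No proper step is blocked. Consequently, every proper step satisfies*
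$$
|v_1|\le1,\qquad \alpha\in(0,\pi),\qquad R>0,\qquad D\ge\sqrt\nu\sin\eta .
$$

*Proof.* Otherwise Lemma 8 gives an infinite chain of falling steps. For each of them define
$$
\mu=\frac{\langle b,u\rangle}F=\frac{\Theta S^2}F,\qquad E=\|b-\mu g\|^2=\|b\|^2-2\mu\zeta+\nu\mu^2 .
$$
Let $b'=b+\beta y$ and $\mu'=\langle b',u_+\rangle/F_+$. By (15), $b_+-\mu_+g_+=b'-\mu'g_+$. We also have
$$
\|b'\|^2-\|b\|^2=2\beta(\mu'F_+-\mu F),\qquad \langle b',v\rangle=\zeta+\beta(F_+-F).
$$
It follows that
$$
E_+-E=(\mu'-\mu)\big(2\beta F-2\zeta+\nu(\mu+\mu')\big). \tag{18}
$$
By (9) and (11),
$$
\mu'\ge\frac{\Theta SS'}{F_+}=\mu\,\frac{(1-\beta)F}{\beta F_+}\ge\mu(1+c\chi).
$$
Together with $\zeta\le\beta F$, this gives $E_+-E\ge c\chi\mu^2$.

From the second step of the chain on, $\Theta>0$, so $E\ge(\mu A)^2>0$. Hence $E$ is bounded away from zero. Since $\|b\|^2=\Theta F\mu\le C\mu$, we have $E\le C(\mu+\mu^2)$. So $\mu$ is also bounded away from zero.

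Suppose that the chain has infinitely many crossing steps. Each has $\chi\ge2\sin^2\varphi_1$, so $E\to\infty$. But by Lemma 5(c) and (d), their successors have $\Theta\le C$ and $\mu\le C$, hence $E\le C$. This is a contradiction.

So from some point on no step is crossing, and by Lemma 8(a) none is blocked. The angle $\varphi$ then increases by $2\eta$ at each step. Therefore $\eta\to0$ and $A'\to0$, and eventually $\varphi\ge c$, $R\ge c$ and $v_2\ge\sqrt\nu$.

The inequality $\zeta\le\beta F$ gives $X\le F/(2v_2S')$. Also $F\le A+CS\le C\sin\xi$. At the steps with $A'>0$, we use $A'\le1+\cos\psi'$ and $\psi'\ge\varphi\ge c$ to obtain
$$
\frac{XA'}{D}\le C\,\frac{A'}{S'}\le C\Big(\frac{A'}{1-\cos\psi'}\Big)^{1/2}\longrightarrow0 .
$$
By Lemma 7, $\iota\ge\xi-o(1)$ whatever the sign of $A'$. Since $\xi\ge\psi=\alpha+\varphi$, eventually $\iota>\alpha$. The successor then has $v_2<0$, so it is blocked. This is again a contradiction. ∎

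## 5. Convergence to optimality results

The next lemma compares the curvature stored by BFGS with the denominator of Weiszfeld's iteration. It is the only place where the size of $c_2$ is used.

**Lemma 10.** *Let $c_2<1/\sqrt2$ and consider a failing run. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$
W_k\le2\Gamma_k+\varepsilon/h_k+C_\varepsilon\qquad\text{for all }k .
$$
*In particular, every limit step with $F>0$ has $\Theta\le2$.*

*Proof.* The last assertion follows on multiplying by $r_k$ and letting $\varepsilon\to0$.

Put $U_k=W_k-2\Gamma_k-\varepsilon/h_k$. It is enough to prove that $U_{k+1}\le\max\{U_k,0\}$ for large $k$. Otherwise, along a subsequence,
$$
W_{k+1}>2\Gamma_{k+1}+\varepsilon/h_k,\qquad W_{k+1}-W_k>2\Gamma_{k+1}-2\Gamma_k . \tag{19}
$$

Suppose first that $y_k\to0$ along a further subsequence, so that $z_k\to0$. Since $\omega_k\le2\Gamma_{k+1}$ and $\omega_kh_k\le C$, we have $W_{k+1}>(1+c)\omega_k$. By (7), $W_k>(1+c)\omega_k$ for large $k$. Using (19), (7) and Lemma 4(b), we get
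$$
2\Gamma_k>W_k-W_{k+1}=\frac{(1-2z_k)W_k-\omega_k}{1+X_k\rho_k^2}\ge\frac{cW_k}{1+CW_k\sigma_k}.
$$
As $\Gamma_k\sigma_k\to0$, this implies $W_k\le C\Gamma_k$, and so $X_k\rho_k^2\to0$. Then (7) gives $W_{k+1}\le\omega_k+o(1/h_k)$, contradicting (19).

Hence $\|y_k\|\ge c$ along the subsequence. Because $s_k\to0$, we may assume that it defines a proper limit step at some vertex. Since $W_{k+1}-W_k\le2\Gamma_k$, (19) gives $\Gamma_{k+1}<2\Gamma_k$. Thus $\beta>0$, and so $F>0$ and $X<\infty$. Put
$$
p=\frac\beta{1-\beta},\qquad \Delta=\frac1p-p,\qquad \rho=\frac{A'}D=-\frac{\theta\|y\|}R,\qquad z=\rho\cos\xi=\frac{\theta(S-S')}R,
$$
$$
M=1-2z+\Delta\rho^2,\qquad H(t)=\frac{t^2\rho^2+2tz+1}{t\rho^2+1}.
$$
Then $S=pS'$, and $X'=H(X)$ by (7). Notice that $H(t)-t\ge\Delta$ is equivalent to $tM\le1-\Delta$. Dividing (19) by $\omega_k$ and passing to the limit, we obtain
$$
H(X)\ge1+1/p,\qquad XM\le1-\Delta . \tag{20}
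$$

These inequalities are incompatible with
$$
2z-\Delta\rho^2<\min\Big\{1,\ \frac1{p(1+p)}\Big\}. \tag{21}
$$
Indeed, (21) says that $M>0$ and $(1+p)M>1-\Delta$. Hence $X<1+p$ and $H(1+p)<1+1/p$. The set $\{t\ge0:H(t)<1+1/p\}$ is an interval, being defined by a convex quadratic inequality. It contains $0$ and $1+p$, so it contains $X$, against (20).

We distinguish three cases.

*Case 1: $p\le1$.* If $\theta\ge0$, then $z\le0$. If $\theta<0$, then $R\ge S'+|\theta|(S'-S)$, and (11) bounds $|\theta|$. In both situations
$$
z\le\frac{c_2(1-p)}{1-c_2p}.
$$
Since $c_2(3p-2p^3)\le c_2\sqrt2<1$, we get $2zp(1+p)<1$.

As $\Delta\ge0$, this proves (21) when $2z<1$. If $2z\ge1$, then $p(1+p)<1$, so $\Delta>1$ and $2z-\Delta\rho^2<2z-z^2\le1$. Again (21) holds.

*Case 2: $p>1$ and $\theta\le0$.* If $\theta=0$, then $\rho=z=0$ and (21) holds. Otherwise $0<A'\le1+\cos\psi'$, so $S'>0$. From $D=A'\cos\xi+(S'+v_2)\sin\xi$ we get
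$$
\frac1\rho\ge\cos\xi+\tan\frac{\psi'}2\,\sin\xi=\frac{\cos(\psi/2)}{\cos(\psi'/2)} .
$$
Also $\|y\|=2\sin\eta\le2\sin(\psi'/2)\cos(\psi/2)$. Hence $\rho\|y\|\le S'$. Using $|\Delta|\le2(p-1)$, we obtain
$$
|\Delta|\rho^2\le\frac{2\rho(p-1)S'}{\|y\|}=-2z,
$$
and (21) holds.

*Case 3: $p>1$ and $\theta>0$.* By (11), $F_+<F$. Since $F_+-F=\|v\|\|y\|\sin(\alpha-\xi)$, we have $\alpha<\xi\le\iota$. If the step kept its orientation, its successor would have $v_2<0$, against Lemma 9. Hence $S'>0$ and
$$
X\ge X_1:=\frac R{2\theta S'} .
$$
By (11), $|\Delta|<p\le(1-\theta)/\theta$. With (13) this gives
$$
\frac R\theta-\frac{|\Delta|\,\theta\|y\|^2}R>\frac{R-(v_2-R_0)}\theta=\frac{2R_0}\theta\ge4S .
$$
The left side equals $2S'X_1M+2(S-S')$. Therefore $X_1M>1+p>1-\Delta$. So $M>0$ and $XM>1-\Delta$, contradicting (20). ∎

**Theorem 11.** *Let $f$ be given by (1), with non-collinear vertices in $\mathbb R^2$, and let $0<c_1<c_2<1/\sqrt2$. Every run of Algorithm 1 either stops at $x^*$ or converges to $x^*$.*

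*Proof.* Since $f$ is coercive and has a unique minimizer, it is enough to exclude a failing run.

Suppose first that $y_k\to0$. Then $\Gamma_k\delta_k\to0$ by Lemma 4(d). Lemma 10 gives $\limsup W_k\delta_k\le\varepsilon/c_1$ for every $\varepsilon>0$. Also $\omega_k\delta_k=\|y_k\|^2/\kappa_k\to0$, so $W_{k+1}\delta_k\to0$. By (5) and (6),
$$
\frac{A_{k+1}^2}{A_k^2}\ge\frac{\kappa_k\|g_k^*\|^2}{W_{k+1}\delta_k}\longrightarrow\infty .
$$
This is impossible, because $A_k$ is positive and bounded.

Thus $y_k\not\to0$. Since $s_k\to0$, there is a proper limit step at some vertex. Take a chain that starts at one of its successors. By Lemmas 5, 7, 9 and 10, every step of the chain has $A>0$ and $\Theta\le2$, and none is blocked. Moreover $X'\le3$: use $X'=\Theta_+/(2\beta)$ if $\beta\ge1/2$, and $X'\le X+1$ otherwise.

We claim that every step of the chain satisfies
$$
\iota<\alpha\qquad\text{or}\qquad\alpha>\pi/2 . \tag{22}
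$$
If the step keeps its orientation, then $\iota<\alpha$, by Lemma 9 applied to the successor.

Otherwise $\theta\Theta(S+S')\ge R$. Then $0<\theta\le1$, and (13) gives $R>2R_0$. Since $\Theta\le2$, we obtain $\theta S'>(1-\theta)S'$, so $\theta>1/2$. This means that $A+A'<0$. By (11) it also gives $\beta<1/2$, so $S\le S'$ and $\cos\xi\ge0$. As $A+A'=2(\cos\xi\cos\eta+v_1)$, we conclude that $v_1<0$. This proves (22).

In both cases of (22), $\sin(\alpha-\iota/2)\ge\min\{\sin(\iota/2),\cos(\iota/2)\}$. Hence
$$
\langle v,q_+\rangle-\langle v,q\rangle=2\|v\|\sin\frac\iota2\,\sin\Big(\alpha-\frac\iota2\Big)\ge\frac12\sin^2\iota .
$$
Since $\langle v,q\rangle$ is bounded, $\sin\iota\to0$ along the chain. By (14) and Lemma 9,
$$
\sin\iota=\frac{D\sin\xi}{X'A_+}\ge c\sin^2\eta .
$$
So $\|y\|\to0$ along the chain, and eventually $R\ge c$. Finally, (14), (12) and (10) give
$$
3A_+^2\ge D^2=R^2\sin^2\xi\ge cA^2/\|y\|^2 .
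$$
Thus $A_+/A\to\infty$ along the chain, although $0<A\le1+\|v\|$. This contradiction completes the proof. ∎

## 6. Convergence to a vertex

This section shows that some restriction on $c_2$ is necessary. Short steps increase $W_k$ until the search line passes very close to the vertex. A long step then overshoots, the sense of rotation is reversed, and the pattern repeats at a smaller scale.

**Theorem 12.** *Let $f$ be given by (1), let $a\ne x^*$ be a vertex, and let $c_1\in(0,1)$. There are $\bar c\in(c_1,1)$ and a nonempty open set of pairs $(x_0,B_0)$ with the following property. For every $c_2\in[\bar c,1)$ and every pair in the set, some run of Algorithm 1 uses only strong Wolfe steps and converges to $a$.*

*Proof.* Normalize the weight of $a$ to $1$, and define $v$ and $f_0$ as in Section 4. We first work with $f_0$.

For a BFGS step on $f_0$, the quantities of Section 4 are defined without taking limits. Relations (9), (14) and (16) are then identities, by Lemma 3. The step length can be prescribed through the turning angle $2\eta\in(0,\pi-\psi)$.

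Choose $\varphi_0<\pi/2$ so close to $\pi/2$ that $\cos2\varphi_0+\|v\|\cos\varphi_0<0$. Put
$$
F_0=1+\|v\|\cos\varphi_0,\qquad \tau=-\frac{\cos2\varphi_0+\|v\|\cos\varphi_0}{F_0},\qquad K=\frac{\cos\varphi_0+\|v\|}{F_0\cos\varphi_0}.
$$
Then $0<\tau<1<K$. Fix an integer $\ell$ with $\tau(\ell-1)>K$, and let
$$
\mathcal K=\Big\{(\Theta,\lambda):\ |\Theta-\ell|\le1,\ \ \frac1{4\ell}\le\lambda\le\frac1{\ell(1-\tau)}\Big\}.
$$
On $\mathcal K$ we have $0<\tau\Theta-K<\tau\ell$.

For small $\varepsilon>0$, call a state *ready* if it satisfies three conditions:

* the angle between $u$ and $v$ is $\varphi_0$;
* the search direction turns $u$ toward $v$;
* $\psi=\varepsilon\lambda$ with $(\Theta,\lambda)\in\mathcal K$.

From a ready state we perform a *round* of $\ell+1$ steps, with turning angles
$$
2\varphi_0+\varepsilon+(\ell-1)\varepsilon^2,\qquad \varepsilon,\qquad \underbrace{\varepsilon^2,\dots,\varepsilon^2}_{\ell-1}.
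$$
We follow the quantity $J=\Theta AS$. By (14) and (16),
$$
J_+=\Big|\frac{A'}AJ+2\beta D\sin\eta\Big|, \tag{23}
$$
and the sense of rotation is reversed when the expression inside the absolute value is negative. All the limits below are taken as $\varepsilon\to0$ and are uniform on $\mathcal K$.

*The first step.* Here
$$
\beta\sim\frac{\varepsilon\lambda}{\sin2\varphi_0},\qquad X\to\frac\Theta2,\qquad A\to F_0,\qquad A'\to-\tau F_0,\qquad D\to\cos\varphi_0+\|v\| .
$$
The expression in (23) equals $-\varepsilon F_0\lambda(\tau\Theta-K)+o(\varepsilon)$. So $u$ passes to the other side of $v$, and the next search direction turns it back toward $v$.

By (14), $X'$ and $A_+$ have positive finite limits, and $\Theta_+$ has exact order $\varepsilon$. The new angle $\psi$ therefore stays in a compact subset of $(0,\pi)$.

*The second step.* Now $X\to0$, $\beta\to1/2$, $A'/A\to1$ and $D\to F_0$. By (14), $\Theta_+\to1$, $A_+\to F_0$ and $q_+-u_+\to0$. By (23), the sense of rotation is kept and
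$$
J_+=\varepsilon F_0\Big(\lambda(\tau\Theta-K)+\frac12\Big)+o(\varepsilon),
$$
where $(\Theta,\lambda)$ are the values at the start of the round.

*The remaining steps.* The angle $\psi$ has exact order $\varepsilon$ and the turning angle is $\varepsilon^2$. Hence $\beta\to1/2$, the numbers $A$, $A'$, $D$ tend to $F_0$, and $e-q\to0$. By (14), each step increases $\Theta$ by $1+o(1)$. By (23), it changes $J$ by $o(\varepsilon)$.

At the end of the round, the angle between $u$ and $v$ is exactly $\varphi_0$, and the search direction turns $u$ toward $v$. The new pair $(\Theta,\lambda)$ tends to
$$
\Big(\ell,\ \frac{\lambda(\tau\Theta-K)+1/2}{\ell}\Big),
$$
which lies in the interior of $\mathcal K$. The distance to the origin has been multiplied by $O(\varepsilon)$.

For small $\varepsilon$, every step has $|A'|<A$. The Armijo ratio $(f_0(x_k)-f_0(x_{k+1}))/\delta_k$ tends to $1$ in every step. In the first step this is because $\beta\to0$. In the others, convexity bounds the ratio below by $A'/A$.

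Fix $\varepsilon$ so small that the round maps $\mathcal K$ into its interior, contracts the distance by a factor less than $1/2$, and has all Armijo ratios greater than $c_1$. By compactness, there is $\bar c\in(c_1,1)$ with $|A'|<\bar cA$ in all these steps.

We now return to $f$. A run on $f$ from $(x,B)$ corresponds to a run on
$$
f_r(x)=\frac{f(a+rx)-f(a)}r
$$
from $((x-a)/r,\ rB)$. As $r\to0$, the function $f_r$ and its gradient converge to $f_0$ and its gradient, uniformly on compact sets that avoid the origin.

A round consists of finitely many steps that depend continuously on these data. All the strict inequalities above therefore persist for ready states with $\|x-a\|\le r_0$, for some $r_0>0$. The turning angles are prescribed exactly, so each round ends in a ready state at less than half the distance from $a$. Repeating the rounds gives a run that converges to $a$.

Finally, we may let the initial angle between $u$ and $v$ vary slightly around $\varphi_0$, compensating in the first turning angle. Taking $(\Theta,\lambda)$ in the interior of $\mathcal K$ and $0<\|x_0-a\|<r_0$ then defines an open set of pairs $(x_0,B_0)$. It is nonempty, because any $W>0$ and any unit vector $q$ with $\langle g_0,q\rangle>0$ are realized by $B_0=Wq^\perp(q^\perp)^T+g_0g_0^T$. ∎

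The number $\bar c$ in this proof depends only on $c_1$ and $\|v\|$. The runs can be confined to any neighborhood of $a$. In particular, they can be kept feasible for any set $\Omega$ that contains $a$ in its interior.

**Corollary 13.** *Let $c^*$ be the supremum of the numbers $c\le1$ such that, whenever $0<c_1<c_2<c$, every run of Algorithm 1 on every planar Weber problem with non-collinear vertices stops at or converges to the solution. Then $1/\sqrt2\le c^*<1$.*

## 7. Conclusions

For the planar Weber problem, with or without a smooth convex penalty, the line search decides whether a vertex can capture the BFGS algorithm. With $c_2<1/\sqrt2$ it cannot, provided that no iterate is exactly a vertex. The algorithm then needs no smoothing and no starting point with a value below those at the vertices. With $c_2$ close enough to $1$, each non-optimal vertex captures some admissible runs. This differs from Powell's smooth theory, in which the choice of constants does not affect convergence.

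Several questions remain open. The exact value of $c^*$ is not determined, and in particular the common choice $c_2=0.9$ is not decided. Theorem 11 is proved only in the plane. Theorem 12 concerns steps allowed by the strong Wolfe conditions, and it does not assert that a particular line search routine selects them. Neither theorem analyzes the constrained solver used in the experiments of [11].
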